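# Revisiting Rounded Backpropagation: log log n Bits for Infinitely Wide ReLU Networks with Exact Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed-precision training rests on the belief that rounding in the forward and backward passes is harmless once the weights are updated precisely. Zamirai et al. proved this for least squares, using a number of bits that grows with the logarithm of the condition number. We ask: *how many bits does a neural network need?*

We study bias-free ReLU networks with Gaussian initialization and $n$ unit-norm inputs, in the neural tangent limit where the widths grow one layer at a time. Activations and their gradients are rounded to nearest, with $p$ significand bits and an unbounded exponent. Weights and weight updates are exact, and the rounded residual is applied at the update. We prove that with $p\ge\log_2\log n+O(1)$ bits, SGD keeps the standard convergence bounds of exact arithmetic, up to constants depending only on the depth. The precision does not depend on the condition number or the input dimension, and the eight bits of BFloat16 suffice for $n\le10^{12}$. The threshold is tight up to an additive constant: below it, there are datasets on which a network with one hidden layer diverges although exact training converges.

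## 1 Introduction

Large models are commonly trained with 16-bit activations and gradients and a more precise copy of the weights [2, 3]. Zamirai, Zhang, Aberger and De Sa [1] examined which of these precisions matters. In their experiments, nearest rounding to BFloat16 cost almost no accuracy as long as it was kept out of the weight update. They supported this finding with a convergence theorem for least squares. For BFloat16, that theorem needs a condition number below 64, and it does not cover hidden layers.

This leaves a basic question. *With precise weight updates, how much precision do the forward and backward passes of a neural network need?*

A hidden layer adds a difficulty. A rounded activation is a step function of the weights, and backpropagation ignores its steps. The update is therefore not the gradient of the function being computed. The mismatch is deterministic, and it does not vanish as the network widens. One would expect it to overwhelm the smallest curvatures of an ill-conditioned problem.

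We show that for wide ReLU networks this happens only on extremely large datasets. Floating-point rounding and the ReLU both commute with doubling. As a result, rounding changes each curvature by a small fraction of *itself*, however small that curvature is.

Our results concern the model of Section 2: unit-norm inputs, Gaussian initialization, unbounded exponents, exact weights and updates, and the residual applied at the update. Our contributions are as follows.

- In Section 3.1, we derive the layer-by-layer infinite-width limit of SGD with rounded passes. We show that rounding changes the kernel of the ReLU gates by a relative error $O(4^{-p}\log^2(2^pn))$ in the semidefinite order, whenever this quantity is small.
- In Section 3.2, we deduce that $\log_2\log n+O(1)$ bits preserve convergence in this limit at every fixed depth. We prove a matching worst-case lower bound for one hidden layer.
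- In Section 4, we specialize to BFloat16 and show that the kernel comparison fails for fixed-point rounding, already on three points.

## 2 Preliminary

We write $\circ$ for the entrywise product, $\psi[G]$ for the entrywise application of $\psi$ to a matrix, and $\preceq$ for the semidefinite order. The variable $Z$ is standard normal, with density $\varphi$ and distribution function $\Phi$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

**Nearest Rounding.** Fix $p\ge1$ and put $\epsilon=2^{-p}$. The representable numbers are $0$ and $\pm2^e(1+2\epsilon i)$, for integers $e$ and $0\le i<2^{p-1}$. BFloat16 has $p=8$. As in [1], we ignore overflow and underflow. Nearest rounding $Q$, with ties to even (away from zero if $p=1$), satisfies
$$Q(2u)=2Q(u),\qquad |Q(u)-u|\le\epsilon|u|.$$
Its jump measure $dQ$ on $(0,\infty)$ has an atom at each midpoint between neighboring representable numbers, with mass equal to their distance. We call these midpoints *thresholds*. The rounded ReLU is $\sigma(u)=Q(\max(u,0))$.

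**Training with Rounded Passes.** The network has $L$ hidden layers, whose widths $m_1,\dots,m_L$ are powers of four. All weights start as independent standard normals. The forward pass is
$$z^1=W^1x,\qquad z^{\ell+1}=m_\ell^{-1/2}W^{\ell+1}\sigma(z^\ell),\qquad f(x)=z^{L+1}\in\mathbb R,$$
and the backward pass is
$$g^{L+1}=1,\qquad g^\ell=Q\big(m_\ell^{-1/2}(W^{\ell+1})^\top g^{\ell+1}\big)\circ\mathbf 1\{z^\ell>0\}.$$
Sums are accumulated exactly before rounding, as in the model of a multiply-accumulate unit in [1].

The data are $(x_i,y_i)_{i\le n}$. At step $t$, SGD draws $i_t$ uniformly, runs both passes on $x_{i_t}$, and computes $\hat r_t=Q(f(x_{i_t})-y_{i_t})$. It then updates, without rounding,
$$W^1\leftarrow W^1-\eta\hat r_t\,g^1x_{i_t}^\top,\qquad W^{\ell+1}\leftarrow W^{\ell+1}-\eta\hat r_t\,m_\ell^{-1/2}g^{\ell+1}\sigma(z^\ell)^\top .$$

This differs from the least-squares model of [1] in two ways.

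- The outer product is accumulated directly into the weights, without a rounding of its own.
- The residual multiplies the update instead of seeding the backward pass. The two orders coincide if the residual is rounded to the nearest power of two, and all our proofs also cover that variant.

**Assumptions.** The inputs are unit vectors in any dimension, with Gram matrix $G$ (**A1**). The neural tangent kernel matrix $\Theta$ of the unrounded network [4] has least eigenvalue $\lambda>0$ (**A2**).

**Motivating Observations.** Theorem 2 of [1] gives convergence when $4\epsilon\kappa<1$, where $\kappa$ is the condition number. An argument that compares the absolute size of the rounding bias with $\lambda$ will need a condition of this kind. But $\lambda$ can be arbitrarily small even for two inputs. A guarantee for all datasets has to use the structure of the bias.

## 3 Log Log n Bits Are What You Need

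We first identify how rounding enters the training dynamics and then determine when those dynamics converge. All proofs are in Appendix A.

### 3.1 Understanding the Impact of Rounded Activations

Let $U,V$ be standard normals with correlation $\rho$. In exact arithmetic, two inputs interact through the *gate kernel* [5]
$$k(\rho)=\Pr(U>0,V>0)=\frac14+\frac{\arcsin\rho}{2\pi}.$$
With rounding, a neuron is still updated when its gate is open on the training input. Its output on another input changes only when it crosses a threshold. For preactivations of standard deviation $s$, this leads to
$$k_{Q,s}(\rho)=\int_0^\infty \frac1s\,\varphi\Big(\frac us\Big)\Pr\Big(V>0\,\Big|\,U=\frac us\Big)\,dQ(u).$$
Replacing $dQ$ by $du$ gives back $k$.

Put $\Sigma^1=G$ and $\Sigma^{\ell+1}=\mathbb E\,\sigma(\zeta)\sigma(\zeta)^\top$ for $\zeta\sim N(0,\Sigma^\ell)$. Let $s_\ell^2$ be the common diagonal entry of $\Sigma^\ell$, and put $K^\ell=k_{Q,s_\ell}[\Sigma^\ell/s_\ell^2]$. Backward rounding enters through two continuous functions of $w>0$:
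$$\gamma(w)=\frac{\mathbb E[ZQ(wZ)]}{w}\in[1-\epsilon,1+\epsilon],\qquad \beta(w)=\Big(\tfrac12\mathbb E\,Q(wZ)^2\Big)^{1/2}.$$
Define
$$\Theta^1(w)=G,\qquad \Theta^{\ell+1}(w)=\Sigma^{\ell+1}+\gamma(w)\,K^\ell\circ\Theta^\ell(\beta(w)),\qquad \Theta_Q=\Theta^{L+1}(1).\tag{1}$$
Without rounding, this recursion gives $\Theta$. The common diagonal entry $\theta_Q$ of $\Theta_Q$ is within a factor $(1\pm\epsilon)^{2L}$ of that of $\Theta$.

**Theorem 1.** *Assume A1 and fix $p$, $\eta$ and a number of steps $T$. Let $m_1\to\infty$, then $m_2\to\infty$, and so on. The residual vectors $(f_t(x_i)-y_i)_{i\le n}$, for $t\le T$, converge jointly in distribution to the process*
$$r_{t+1}=r_t-\eta\,Q\big(r_t(i_t)\big)\,\Theta_Q(\cdot,i_t),\qquad r_0\sim N(-y,\Sigma^{L+1}).\tag{2}$$

The matrix $\Theta_Q$ is symmetric, but it need not be positive semidefinite. Our main technical result controls the factors $K^\ell$, which are the only possible source of negative eigenvalues.

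**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose $\delta:=C\epsilon^2\ln^2(n/\epsilon)\le1$. Then for every $n\times n$ correlation matrix $G$ and every $s>0$,*
$$(1-\delta)\,k[G]\ \preceq\ k_{Q,s}[G]\ \preceq\ (1+\delta)\,k[G].$$
*For $p=8$ and $n\le10^{12}$, the same inequalities hold with $\delta=0.51$.*

Theorem 2 assumes no separation between the inputs, and $k[G]$ may even be singular. It therefore applies to the hidden representations of every layer.

The proof expands the rounding bias, which is periodic in $\ln u$, in a Fourier series. The low frequencies change every Taylor coefficient of $k$ by a small relative amount. Gaussian initialization damps the high frequencies exponentially. A geometric argument shows that $n$ points can amplify them by at most a polynomial in $n$.

### 3.2 High-accuracy Training with Few Bits

**Sufficiency.** The kernel comparison carries over to every fixed depth.

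**Theorem 3.** *Assume A1 and A2. Suppose that $2^p\ge C\ln(2n)$ for a sufficiently large absolute constant $C$, or that $p=8$ and $n\le10^{12}$. Then $\Theta_Q\succeq c_L\Theta$. For $0<\eta\le1/\theta_Q$, the process (2) satisfies*
$$\mathbb E\Big[\tfrac1n\|r_t\|^2\,\Big|\,r_0\Big]\le C_L\,e^{-c_L\eta\lambda t/n}\;r_0^\top\Theta^{-1}r_0,\qquad \sum_{t\ge0}r_t(i_t)^2\le\frac{C_L}{\eta}\;r_0^\top\Theta^{-1}r_0 .$$
*The constants $c_L,C_L>0$ depend only on $L$.*

Up to constants, these are the standard bounds for exact SGD from the same initial residual. By Theorem 1, sufficiently wide finite networks then reach any prescribed training loss with high probability. The required widths depend on the data and the target loss. The required precision depends only on $n$.

**Necessity.** The dependence on $n$ cannot be removed.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $L=1$, $p\ge1$ and $n\ge\exp(C2^p)$. There are $n$ inputs in $\mathbb R^{n+1}$ satisfying A1 and A2, and real labels, such that for every $\eta\in(0,1/3]$:*

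1. *without rounding, the expected loss of the limit process tends to zero exponentially;*
2. *with rounding, the loss of (2) grows exponentially with probability at least $0.99$.*

For one hidden layer, Theorems 3 and 4 locate the precision needed for convergence on all datasets of size $n$:
$$p=\log_2\log n\pm O(1).$$
Below this threshold, lowering the learning rate does not restore convergence. The cause is a resonance between the rounding grid and Hermite polynomials of degree about $\pi^2/\epsilon^2$. Exponentially many points are needed to isolate those degrees.

## 4 The Case of BFloat16

**The Significand.** Within our model, eight significand bits are enough for every dataset of up to $10^{12}$ points satisfying A1 and A2, at every fixed depth. This agrees with the ablation in [1], where rounded passes with precise weights matched 32-bit training.

**The Dynamic Range.** A real format departs from $Q$ below its least normal number $u_0$. Both jump measures have mass $u_0$ on $(0,u_0]$, so underflow changes each entry of $k_{Q,s}[G]$ by at most $u_0/s$. It therefore adds at most $\pm(nu_0/s)I$ to the bounds of Theorem 2. For BFloat16, $u_0=2^{-126}$.

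Without scale invariance, the comparison fails. Replace $Q$ by rounding to $\Delta\mathbb Z$ and take $s=1$. For fixed $a>0$, as $\Delta\to0$,
$$k_{Q,1}(1)-k_{Q,1}(\cos a\Delta)=\Delta\varphi(0)\big(D(a)+o(1)\big),\qquad D(a)=\sum_{i\ge0}\Phi\Big(-\frac{i+1/2}{a}\Big).$$
Put weights $(1,-2,1)$ on three points spaced $\Delta/4$ apart on a great circle. The quadratic form is
$$\Delta\varphi(0)\big(8D(\tfrac14)-2D(\tfrac12)+o(1)\big).$$
It is negative, since $D(\frac14)<0.023$ and $D(\frac12)>0.158$. So on every sufficiently fine fixed-point grid, three points make the gate kernel indefinite.

## 5 Related Work

Much of the theory of low-precision training concerns the weight update [7, 8, 9]. For the forward and backward passes, the closest guarantee is Theorem 2 of [1]. Recent work gives risk bounds and scaling laws for quantized linear models [10], including stochastic rounding of forward and backward features [11]. Here the rounding is deterministic and the hidden layers are trained.

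Backpropagating through a rounded activation is a form of the straight-through estimator, studied in [12, 13]. Eilers et al. [14] introduced a tangent kernel that pairs the true derivative of an activation with a surrogate. The recent work on threshold kernels [15] studies wide low-bit networks through threshold crossings and exhibits updates that lower a margin. The form of (1) belongs to this line of work, and the layer-by-layer limit is that of Jacot et al. [4]. To our knowledge, the relative bound of Theorem 2 and the $\log\log n$ threshold are new.

Schoenberg [6] showed that a continuous function preserves positivity of correlation matrices of all sizes only if its Taylor coefficients are nonnegative. At a fixed size, negative coefficients are possible [16]. Our results determine, for the kernel produced by rounding, the size at which they begin to matter. We also use Hermite expansions of kernels [17], Mellin analysis of sums over dyadic scales [18], and the potential argument for randomized Kaczmarz iterations [19].

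## 6 Conclusion

For infinitely wide ReLU networks with unit-norm inputs, exact weights and exact updates, nearest rounding of the two passes needs only $\log_2\log n+O(1)$ significand bits. For one hidden layer, this many are necessary in the worst case. The results concern the neural tangent regime and give no quantitative bounds on width. Feature learning, rounded weights or weight gradients, and inputs of unequal norm remain open.

## A Theory Proofs

Let $h_j$ be the orthonormal Hermite polynomials and put $b_j=\int_0^\infty h_j\varphi$. The Hermite expansion of the gate gives $k(\rho)=\sum_jb_j^2\rho^j$. Comparing with the arcsine series, $b_j\ne0$ exactly for $j\in\mathcal J=\{0,1,3,5,\dots\}$, and there $b_j^2\asymp(j+1)^{-3/2}$. For $j\in\mathcal J$ put $H_j=h_j\varphi/b_j$. We use the Schur product theorem throughout.

### A.1 Proof of Theorem 1

Condition on the indices $i_t$. Define *system $\ell$* by keeping the weights $W^{\ell+1},\dots,W^{L+1}$ and replacing everything below them by vectors $\zeta_j\in\mathbb R^n$, for $j\le m_\ell$. The vector $\zeta_j$ lists the preactivations of neuron $j$ on all inputs. These vectors start as independent $N(0,\Sigma^\ell)$ variables and evolve by
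$$\zeta_j\leftarrow\zeta_j-\eta\hat r_t\,g_j^\ell\;\Theta^\ell(\|g^\ell\|)(\cdot,i_t),$$
with no change if $g^\ell=0$.

System 1 is the network. System $L+1$, with $m_{L+1}=1$, gives (2). It suffices to show that the trajectory of $z^{\ell+1}$ and all later layers in system $\ell$ converges in distribution to that in system $\ell+1$, as $m=m_\ell\to\infty$. In this proof, constants may depend on everything except $m$.

**Prescribed feedback.** First replace the feedback $(\hat r_t,g_t^{\ell+1})_{t<T}$ by a fixed sequence $(\hat r_t,g_t)$. Steps with $g_t=0$ do nothing, so we omit them.

Let $v_j$ be column $j$ of $W^{\ell+1}$. Symbols without a time index denote initial values, and $N_j=\|\zeta_j\|+\|v_j\|$. Since $m$ is a power of four,
$$g^\ell_{t,j}=m^{-1/2}Q(v_{t,j}\cdot g_t)\,\mathbf 1\{\zeta_{t,j}(i_t)>0\}.$$
The function $\Theta^\ell(\cdot)$ is bounded. By induction on $t$, the pair $(\zeta_{t,j},v_{t,j})$ stays within $Cm^{-1/2}N_j$ of its initial value.

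Call $j$ *regular* if all values $Q(v\cdot g_t)$ and all signs of $\zeta(i)$ are constant on that ball. This depends only on $(\zeta_j,v_j)$ and has probability tending to one. The law of large numbers gives $\|g^\ell_t\|\to\beta(\|g_t\|)$ in probability.

Fix $t$ and $i$. Uniformly over regular $j$,
$$\zeta_{t,j}(i)=\zeta_j(i)+m^{-1/2}\big(D_j+o_P(1)N_j\big),$$
where
$$D_j=-\eta\sum_{t'<t}\hat r_{t'}\,\Theta^\ell\big(\beta(\|g_{t'}\|)\big)(i,i_{t'})\;Q(v_j\cdot g_{t'})\,\mathbf 1\{\zeta_j(i_{t'})>0\}.$$
The change in $z^{\ell+1}(x_i)$ up to time $t$ is
$$m^{-1/2}\sum_j(v_{t,j}-v_j)\,\sigma(\zeta_{t,j}(i))+m^{-1/2}\sum_jv_j\big[\sigma(\zeta_{t,j}(i))-\sigma(\zeta_j(i))\big].\tag{3}$$
The function $\sigma$ is almost everywhere continuous and has linear growth. So the first sum tends in probability to $-\eta\sum_{t'<t}\hat r_{t'}\Sigma^{\ell+1}(i,i_{t'})g_{t'}$.

For the second sum, consider the independent variables
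$$Y_j=v_j\big[\sigma(\zeta_j(i)+m^{-1/2}D_j)-\sigma(\zeta_j(i))\big].$$
Dominated convergence gives $\mathbb E\|Y_j\|^2\to0$.

Fix $\delta>0$. Let $I_j$ be the closed interval centered at $\zeta_j(i)+m^{-1/2}D_j$. Its radius is $\delta m^{-1/2}N_j$ if $j$ is regular and $Cm^{-1/2}N_j$ otherwise. With probability tending to one, each summand differs from $Y_j$ by at most $\|v_j\|\,dQ(I_j)$. Writing $\varphi_\ell$ for the density of $N(0,s_\ell^2)$, we claim
$$\sqrt m\,\mathbb EY_j\to\int_0^\infty\varphi_\ell(u)\,\mathbb E[v_jD_j\mid\zeta_j(i)=u]\,dQ(u),\qquad \limsup_m\sqrt m\,\mathbb E\big[\|v_j\|\,dQ(I_j)\big]\le C\delta.\tag{4}$$

To prove (4), drop the index $j$ and write $\zeta=\zeta(i)\rho+\zeta^\perp$. Here $\rho$ is column $i$ of the correlation matrix, and $\zeta^\perp$ is independent of $\zeta(i)$. Express both expectations as integrals over thresholds $u$, and substitute $\zeta(i)=u+\xi/\sqrt m$.

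For fixed $u>0$, almost surely no coordinate of $u\rho+\zeta^\perp$ is zero, and no $v\cdot g_t$ is zero or a jump of $Q$. Hence, for bounded $\xi$ and large $m$, the neuron is regular and $D$ does not depend on $\xi$. The signed crossing indicator $\mathbf 1\{\xi+D>0\}-\mathbf 1\{\xi>0\}$ integrates over $\xi$ to $D$. In the limit, the indicator of $u\in I$ integrates to $2\delta N$.

For large $m$, both indicators vanish unless $|\xi|\le C(u+\|\zeta^\perp\|+\|v\|)$. On this range,
$$\varphi_\ell(u+\xi/\sqrt m)\le\varphi_\ell(u/2)+\varphi_\ell(0)\,\mathbf 1\{\|\zeta^\perp\|+\|v\|>u\}.$$
Since $Q$ grows linearly, dominated convergence proves (4).

Now let $\delta\to0$ and use $\mathbb E[vQ(v\cdot g)]=\gamma(\|g\|)g$. By the definition of $K^\ell$ and by (1), the expression (3) tends in probability to
$$-\eta\sum_{t'<t}\hat r_{t'}\,\Theta^{\ell+1}(\|g_{t'}\|)(i,i_{t'})\,g_{t'}.$$
By the central limit theorem, the initial rows of $z^{\ell+1}$ converge to independent $N(0,\Sigma^{\ell+1})$ vectors. This proves the claim for prescribed feedback.

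**Actual feedback.** The feedback is rounded, so it has countably many possible values. The later layers see $z^{\ell+1}$ only through $\sigma(z^{\ell+1})$, or through the rounded residual when $\ell=L$. Coordinatewise, these maps are locally constant outside a countable set.

For a prescribed sequence $F$, each limiting preactivation is a nondegenerate Gaussian plus a constant. It avoids that countable set almost surely. The actual feedback equals $F$ exactly when the run with prescribed feedback $F$ reproduces $F$, and this event is therefore a continuity set of the limit law. So the laws restricted to each $F$ converge. Their limiting masses sum to one, and summing over $F$ finishes the proof. ∎

### A.2 Proof of Theorem 2

**Expanding the bias.** Let $\tau_1=2\pi/\ln2$. Sums over $\tau$ run over $\tau_1\mathbb Z$. Define
$$e(\tau)=\frac1{\ln2}\int_1^2u^{-1-\mathrm i\tau}\,(dQ(u)-du),\qquad k_\tau(\rho)=\mathbb E\big[U^{\mathrm i\tau}\mathbf 1\{U>0,V>0\}\big].$$
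On $[1,2]$, integration against $dQ$ is the midpoint rule with step $2\epsilon$. Convexity gives $\int_1^2u^{-1}dQ\le\ln2$. Also $\int_1^2u^{-1-\mathrm i\tau}du=0$ for $\tau\neq0$. Hence $|e(\tau)|\le1$ for all $\tau$.

For $F(u)=\varphi(u)\Pr(V>0\mid U=u)$, the function $x\mapsto e^xF(e^x)$ is Schwartz. Poisson summation gives
$$\sum_{a\in\mathbb Z}2^auF(2^au)=\frac1{\ln2}\sum_\tau k_\tau(\rho)\,u^{-\mathrm i\tau}.$$
Both $dQ(u)/u$ and $du/u$ are invariant under doubling. Therefore
$$k_{Q,s}(\rho)-k(\rho)=\sum_\tau e(\tau)\,s^{\mathrm i\tau}k_\tau(\rho).\tag{5}$$

We need two descriptions of $k_\tau$. The Hermite expansion, absolutely convergent on $[-1,1]$, is
$$k_\tau(\rho)=\sum_{j\in\mathcal J}b_j^2R_j(\tau)\rho^j,\qquad R_j(\tau)=\int_0^\infty H_j(u)u^{\mathrm i\tau}du.\tag{6}$$
Polar coordinates give
$$k_\tau(\cos\alpha)=\frac{\Gamma_\tau}{2\pi}\int_\alpha^\pi(\sin\phi)^{\mathrm i\tau}d\phi,\qquad \Gamma_\tau=2^{\mathrm i\tau/2}\,\Gamma\Big(1+\frac{\mathrm i\tau}2\Big),\qquad|\Gamma_\tau|^2=\frac{\pi\tau/2}{\sinh(\pi\tau/2)}.\tag{7}$$

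**High frequencies.** The next lemma removes the condition number.

**Lemma 1.** *Let $\psi:[-1,1]\to\mathbb C$ be odd, with $\alpha\mapsto\psi(\cos\alpha)$ 1-Lipschitz. For every $n\times n$ correlation matrix $G$ and every $v\in\mathbb R^n$,*
$$|v^\top\psi[G]v|\le(2n)^5\;v^\top\!\arcsin[G]\,v.$$

*Proof.* Realize $G$ by unit vectors $x_i$ and put $\nu=\frac12\sum_iv_i(\delta_{x_i}-\delta_{-x_i})$. Both quadratic forms are double integrals against $\nu$. We may assume $\nu\ne0$. Its support has $N$ points, with $2\le N\le2n$, and its total mass is zero.

Take a minimum spanning tree of the support for the angular distance. An edge $e=(e^+,e^-)$ of length $|e|$ cuts off a set $A_e\ni e^+$. By minimality, this set is at distance at least $|e|$ from the rest of the support. Moreover,
$$\nu=\sum_e\nu(A_e)(\delta_{e^+}-\delta_{e^-}).$$
The mixed difference of the kernel over two edges is at most $2\min(|e|,|e'|)\le2\sqrt{|e||e'|}$ in modulus. Thus
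$$|v^\top\psi[G]v|\le2N^2\max_e|e|\,\nu(A_e)^2.\tag{8}$$

For the other side, take independent standard Gaussian vectors $w,w'$. Put
$$\vartheta(x)=\arg(w\cdot x+\mathrm i\,w'\cdot x),\qquad B(\phi)=\int\operatorname{sign}\sin(\phi-\vartheta(x))\,d\nu(x).$$
The identity $\mathbb E[\operatorname{sign}U\operatorname{sign}V]=\frac2\pi\arcsin\rho$ gives
$$v^\top\!\arcsin[G]\,v=\tfrac14\,\mathbb E\int_0^{2\pi}B^2 .$$
Since $\nu$ is odd, $dB$ is four times the image of $\nu$ under $\vartheta$.

Suppose $x,x'$ are at angle $\alpha$ and $\delta\le\pi/4$. We claim that their images are within $\delta$ with probability at most $2\delta/\alpha$. Rotate the plane so that the projection of $x$ is a positive number $R$. The projection of $x'$ is then $X+\mathrm iZ\sin\alpha$, where $X=R\cos\alpha+Z'\sin\alpha$ and $R,Z,Z'$ are independent. The event requires $|Z|\sin\alpha\le X_+\tan\delta$, so its probability is at most
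$$\sqrt{2/\pi}\;\tan\delta\;\mathbb EX_+/\sin\alpha .$$
For $\alpha\le\pi/2$, use $\mathbb EX_+\le\sqrt{\pi/2}$, the mean length of a planar Gaussian. For $\pi/2<\alpha<\pi$, use $X_+\le Z'_+\sin\alpha$. In both cases $\tan\delta\le4\delta/\pi$ gives the claim. For $\alpha=\pi$ the probability is zero.

Fix $e$ and take $\delta=|e|/N^2$. At most $N^2/4$ pairs cross the cut. So with probability at least $\frac12$, the images of its two sides are $\delta$-separated. In that case, interpolate $\mathbf 1_{A_e}$ linearly around the circle. This gives a function $\chi$ with $\int\chi'^2\le N/\delta$, and
$$16\,\nu(A_e)^2=\Big(\int\chi'B\Big)^2\le\frac N\delta\int B^2 .$$
Hence $v^\top\!\arcsin[G]\,v\ge2|e|\,\nu(A_e)^2/N^3$. Combining this with (8) proves the lemma. ∎

By (7), $k_\tau-k_\tau(0)$ is odd and is $|\Gamma_\tau|/(2\pi)$-Lipschitz in the angle. Also $|k_\tau(0)|\le|\Gamma_\tau|/4$. Lemma 1 therefore gives
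$$|v^\top k_\tau[G]v|\le(2n)^5\,|\Gamma_\tau|\;v^\top k[G]v.\tag{9}$$

**Low frequencies.** These are handled together, to retain their cancellation.

**Lemma 2.** *Let $P(u)=\sum_{|\tau|\le\Lambda}c_\tau u^{-\mathrm i\tau}$ with $\Lambda<\pi/\epsilon$, and suppose $|P|\le M$ on $(0,\infty)$. Then*
$$\Big|\int_1^2\frac{P(u)}u\,(dQ(u)-du)\Big|\le\frac{5(1+\Lambda)M}{2(\pi/\epsilon-\Lambda)^2}.$$

*Proof.* The function $F(u)=P(u)/u$ is holomorphic and bounded on $1\le\operatorname{Re}u\le2$. The Abel–Plana formula for the midpoint rule states that
$$\int_1^2F\,(dQ-du)=-\mathrm i\int_0^\infty\frac{[F(1+\mathrm iy)-F(1-\mathrm iy)]-[F(2+\mathrm iy)-F(2-\mathrm iy)]}{e^{\pi y/\epsilon}+1}\,dy .$$
Bernstein's inequalities in the variable $\ln u$ give $|P(u)|\le Me^{\Lambda|\arg u|}$ and $|uP'(u)|\le\Lambda Me^{\Lambda|\arg u|}$. So for $a=1,2$,
$$|F(a+\mathrm iy)-F(a-\mathrm iy)|\le2y(1+\Lambda)Me^{\Lambda y}/a^2.$$
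Integrating against $e^{-\pi y/\epsilon}$ finishes the proof. ∎

Let $\Lambda$ be a positive multiple of $\tau_1$. Let $\chi_\tau$ equal one for $|\tau|\le\Lambda$, vanish for $|\tau|\ge2\Lambda$, and be linear in between.

**Lemma 3.** *For all $j\in\mathcal J$ and $u>0$, the sum $P_j(u)=\sum_\tau\chi_\tau R_j(\tau)u^{-\mathrm i\tau}$ satisfies $|P_j(u)|\le C\Lambda$.*

*Proof.* We have $P_j(u)=\int_0^\infty H_j(v)S(v)\,dv$ with $S(v)=\sum_\tau\chi_\tau(v/u)^{\mathrm i\tau}$. In the variable $\ln v$, this is a de la Vallée Poussin kernel, whose mean absolute value is at most 3. Bernstein's inequality in $L^1$ gives
$$\int_a^{2a}|S^{(r)}(v)|\,dv\le C\Lambda^ra^{1-r}\qquad(a>0,\ r=0,1,2).\tag{10}$$
This settles $j=0,1$, since $H_0$ and $H_1$ are bounded and decay rapidly.

For odd $j\ge3$, we have $H_j=-\varphi^{(j)}/\varphi^{(j-1)}(0)$. Thus $H_j=B_j''$ with $B_j=-\varphi^{(j-2)}/\varphi^{(j-1)}(0)$. Fourier inversion gives $|\varphi^{(r)}|\le\varphi(0)\,\mathbb E|Z|^r$, with equality at zero for even $r$. Consequently
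$$|H_j|\le C\sqrt j,\qquad |B_j|\le C/\sqrt j.$$

Put $v_0=\Lambda/\sqrt j$ and split the integral with a smooth cutoff that changes on $[v_0,2v_0]$. By (10), the part near zero is at most $C\sqrt j\,v_0=C\Lambda$. Integrate the other part by parts twice and sum (10) over dyadic intervals. That part is at most $Cj^{-1/2}\Lambda^2/v_0=C\Lambda$. ∎

**Combining the two ranges.** Take the least $\Lambda\in\tau_1\mathbb N$ with $\Lambda\ge10\ln(n/\epsilon)$. If the constant in Theorem 2 is large enough, its hypothesis implies $2\Lambda\le\pi/(2\epsilon)$. Split (5) using the weights $\chi_\tau$ and $1-\chi_\tau$.

By (6), the coefficient of $\rho^j$ in the first part is
$$\frac{b_j^2}{\ln2}\int_1^2\frac{P_j(u/s)}u\,(dQ(u)-du).$$
Lemmas 2 and 3 bound its modulus by $C\epsilon^2\Lambda^2b_j^2$. Each $G^{\circ j}$ is positive semidefinite, so this part changes $v^\top k[G]v$ by a relative amount at most $C\epsilon^2\Lambda^2$.

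By (7) and (9), the second part contributes a relative amount at most
$$(2n)^5\sum_{|\tau|>\Lambda}|\Gamma_\tau|\le Cn^5e^{-\Lambda/2}\le C\epsilon^5.$$
This proves the general statement.

**The case $p=8$.** Here it suffices to bound the frequencies separately. By (7),
$$k_\tau'(\rho)=\frac{\Gamma_\tau}{2\pi}(1-\rho^2)^{(\mathrm i\tau-1)/2},\qquad\text{so}\qquad R_{2j+1}(\tau)=\Gamma_\tau\prod_{l=0}^{j-1}\Big(1-\frac{\mathrm i\tau}{2l+1}\Big).$$
The product formula for $\cosh$, together with $|R_0|\le1$, gives
$$|R_j(\tau)|^2\le(\pi\tau/2)\coth(\pi\tau/2)\qquad(j\in\mathcal J).$$
Thus $|R_j(\tau)|\le1.254\,|\tau|^{1/2}$ for $|\tau|\ge\tau_1$, while $R_j(0)=1$.

For $|\tau|\le20\tau_1$, Lemma 2 gives $|e(\tau)|\le9.3\cdot10^{-6}(1+|\tau|)$. We have $\tau_1^{1/2}<3.02$ and $\tau_1^{3/2}<27.3$, as well as $\sum_{a=1}^{20}a^{1/2}<62$ and $\sum_{a=1}^{20}a^{3/2}<761$. These frequencies contribute at most
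$$9.3\cdot10^{-6}\,\big[1+2.508\,(3.02\cdot62+27.3\cdot761)\big]<0.49.$$
By (7), $\sum_{|\tau|\ge21\tau_1}|\Gamma_\tau|<6\cdot10^{-64}$. Since $(2n)^5\le3.2\cdot10^{61}$, inequality (9) bounds the remaining contribution by $0.02$. ∎

### A.3 Proof of Theorem 3

**Comparing the kernels.** Under either hypothesis, Theorem 2 gives $K^\ell\succeq0.49\,k[\Sigma^\ell/s_\ell^2]$ for every $\ell$. All matrices in (1) are therefore positive semidefinite.

Let $J$ be the all-ones matrix. The Hermite coefficients $\mathbb E\sigma(Z)$ and $\mathbb E[Z\sigma(Z)]$ are at least half those of the ReLU, so $\Sigma^2\succeq c(J+G)$. Uniformly in $w$, it follows that
$$\Theta^2(w)\succeq c\Big(G+\sum_{j\text{ even}}(j+1)^{-3/2}G^{\circ j}\Big).\tag{11}$$
Next, $K^2\succeq c(J+G)$, and $K^\ell\succeq cJ$ for all $\ell$. Entrywise multiplication of (11) by $J+G$ supplies the odd powers. Hence, for $L\ge2$,
$$\Theta_Q\succeq c_L\sum_{j\ge0}(j+1)^{-3/2}G^{\circ j}.\tag{12}$$

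We use the following result of Chen and Xu [20]. For unit inputs and fixed depth, the $j$-th Taylor coefficient of the exact ReLU tangent kernel, as a function of the inner product, is $O(j^{-3/2})$. For $L=1$, its odd coefficients beyond the first vanish, because $\max(u,0)-u/2$ is even. So (11) and (12) give $\Theta_Q\succeq c_L\Theta$ in all cases.

**Convergence.** Put $V_t=r_t^\top\Theta_Q^{-1}r_t$. Write $Q(r_t(i_t))=q\,r_t(i_t)$ with $q\in[\frac12,\frac32]$. If $\eta\theta_Q\le1$, then (2) gives
$$V_{t+1}=V_t-\eta\,(2q-\eta\theta_Qq^2)\,r_t(i_t)^2\le V_t-\tfrac34\eta\,r_t(i_t)^2.\tag{13}$$
We have $V_t\ge0$ and $V_0\le c_L^{-1}r_0^\top\Theta^{-1}r_0$. Summing (13) proves the second bound of the theorem. For the first, average (13) over $i_t$ and use
$$c_L\lambda V_t\le\|r_t\|^2\le n\theta_QV_t.\qquad∎$$

### A.4 Proof of Theorem 4

For $L=1$, we have $\Theta_Q=\Psi[G]$, where
$$\Psi(\rho)=\mathbb E\,\sigma(U)\sigma(V)+\gamma(1)\,\rho\,k_{Q,1}(\rho),\qquad|\Psi|\le(1+\epsilon)^2\le\tfrac94.$$
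Write $\Psi(\rho)=\sum_lt_l\rho^l$ for $|\rho|<1$. Cramér's inequality $|h_j(u)|\le Ce^{u^2/4}$ justifies integrating Hermite expansions term by term.

For odd $j$, put $A_j=\int_0^\infty H_j\,dQ$. The coefficient of $\rho^j$ in $k_{Q,1}$ is $b_j^2A_j$. Integration by parts gives $\mathbb E[\sigma(Z)h_{j+1}(Z)]=b_jA_j/\sqrt{j+1}$. Hence
$$t_{j+1}=b_j^2A_j\Big(\gamma(1)+\frac{A_j}{j+1}\Big).\tag{14}$$
We find a window of negative coefficients and then build a dataset that isolates it.

**Estimating the coefficients.** Put $\omega=\sqrt{j+1/2}$. The Hermite equation gives $H_j=je^{-u^2/4}Y$, where
$$Y''+(\omega^2-u^2/4)Y=0,\qquad Y(0)=0,\quad Y'(0)=1.$$
The quantity $Y'^2+(\omega^2-u^2/4)Y^2$ is nonincreasing for $u\ge0$. So $|Y|\le2/\omega$ on $[0,\omega]$. Variation of constants then gives $|Y-\omega^{-1}\sin\omega u|\le u^3/(6\omega^2)$ on that interval. For $u\ge\omega$, Cramér's inequality gives $|H_j|\le Cj^{3/4}e^{-u^2/4}$. Together these show, for all $u\ge0$,
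$$H_j(u)=e^{-u^2/4}\big(\omega\sin\omega u+O(1+u^3)\big).$$
Therefore, uniformly in $p$,
$$A_j=\omega F_p(\omega)+O(1),\qquad F_p(\omega)=\int_0^\infty e^{-u^2/4}\sin(\omega u)\,dQ(u).\tag{15}$$
The functions $F_p$ are uniformly bounded and uniformly Lipschitz. In particular, (14) gives $|t_l|\le C/l$ for all even $l\ge2$.

**A negative window.** The factor $e^{\mathrm i\pi u/\epsilon}$ equals $-1$ at every threshold in $[1,2)$. It equals $+1$ at every threshold in $[2,\infty)$. In $[2^{-a},2^{1-a})$ with $a\ge1$, it sums to zero over any $2^a$ consecutive thresholds. It follows that, for fixed $\xi$ and $p\to\infty$,
$$F_p(\pi/\epsilon+\xi)\to\Big(\int_2^\infty-\int_1^2\Big)e^{-u^2/4}\sin(\xi u)\,du .$$
The limit is odd in $\xi$, and it is not identically zero by uniqueness of the sine transform. So it is negative at some $\xi_0$.

For all $p$ beyond an absolute constant $p_0$, we thus have $F_p\le-c$ on an interval of constant length around $\pi/\epsilon+\xi_0$. By (14) and (15), there are an even $l_0\asymp\epsilon^{-2}$ and a number $\Delta\asymp\epsilon$, with $l_0\Delta\ge1$, such that
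$$t_l\le-c/l_0\qquad\text{for all even }l\text{ with }|l-l_0|\le l_0\Delta.\tag{16}$$

For each of the finitely many $p<p_0$, fix a threshold $u_*$. As $\Omega\to\infty$, the average of $F_p(\omega)(1-\sin\omega u_*)$ over $[0,\Omega]$ tends to $-\frac12e^{-u_*^2/4}dQ(\{u_*\})$. Hence $\liminf_{\omega\to\infty}F_p(\omega)<0$. The gaps between the values $\sqrt{j+1/2}$ tend to zero, so some even $l_0\geq 2$ has $t_{l_0}<0$. Taking $\Delta=1/l_0$ and adjusting constants, we obtain (16) for every $p$.

**Isolating the window.** Let $D$ be odd, let $T_D$ be the Chebyshev polynomial, and put $z_0=1/e$. Define
$$P(z)=z(1-z)\,\frac{T_D(z-z_0)}{D(z-z_0)}=\sum_{a=1}^{D+1}c_az^a .$$
Then $\sum_a|c_a|\le e^{CD}$ and $P(1)=0$. Since $|T_D(v)|=|\sin(D\arcsin v)|$, the fraction has modulus at least $2/\pi$ when $|z-z_0|\le1/D$. On $[0,1]$, its modulus is at most $1/(D|z-z_0|)$. Consider
$$E=\sum_{l\text{ even}}t_l\,P(e^{-l/l_0})^2 .$$

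If $D\ge C/\Delta$, at least $c\,l_0/D$ even indices in the window satisfy $|e^{-l/l_0}-z_0|\le1/D$. By (16), the window contributes at most $-c/D$ to $E$.

For $z=e^{-v}$ with $v>0$, we have
$$\frac{z^2(1-z)^2}{v\,(z-z_0)^2}\le\frac C{(v-1)^2}.$$
So the indices outside the window contribute at most
$$\frac C{D^2}\sum_{|l-l_0|>l_0\Delta}\frac{l_0}{(l-l_0)^2}\le\frac C{D^2\Delta}.$$
Choose $D$ to be the least odd integer above a sufficiently large constant times $1/\Delta$. Then $D\le C2^p$ and $E\le-c/D$.

**The dataset.** Take the $2(D+1)$ values $\pm e^{-a/l_0}$, for $1\le a\le D+1$, and repeat each one $N$ times. Call the resulting list $(\rho_i)$. Give each copy of $\pm e^{-a/l_0}$ the weight $v_i=c_a/(2N)$. With orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$, put
$$x_i=\rho_i\,\mathbf e_0+\sqrt{1-\rho_i^2}\;\mathbf e_i .$$
Distinct inputs have inner product $\rho_i\rho_{i'}$. The sum $\sum_iv_i\rho_i^l$ equals $P(e^{-l/l_0})$ for even $l$ and zero for odd $l$. Therefore
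$$v^\top\Theta_Qv=E+\sum_iv_i^2\big(\Psi(1)-\Psi(\rho_i^2)\big)\le-\frac cD+\frac{e^{CD}}N .$$
This is negative for some $N\le e^{C'D}$, so at most $\exp(C2^p)$ inputs are used. For larger $n$, add inputs with $\rho_i=0$ and $v_i=0$.

The determinant of $\Theta_Q$ is a real analytic function of $(\rho_i)\in(-1,1)^n$. It is positive at the origin, because $\Psi(1)>\Psi(0)>0$. After a small perturbation, $\Theta_Q$ is thus invertible and still has $v^\top\Theta_Qv<0$.

The inputs are linearly independent and $\Theta\succeq G/4$, so A2 holds. Since $\Theta$ has unit diagonal, (13) applied to $\Theta$ proves the first assertion.

**Divergence.** Choose the labels $y=M\Theta_Qv$. Then
$$V_0=r_0^\top\Theta_Q^{-1}r_0=M^2\,v^\top\Theta_Qv+O_P(M).$$
For large $M$, this is negative with probability at least $0.99$.

Inequality (13) uses only symmetry, invertibility and $\eta\theta_Q\le1$. It therefore holds here for $\eta\le1/3$. On the event $V_0<0$, the sequence $|V_t|$ is nondecreasing.

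Let $\lambda_*>0$ be the least absolute eigenvalue of $\Theta_Q$, so that $\|r_t\|^2\ge\lambda_*|V_t|$. At each step, with conditional probability at least $1/n$, SGD samples a largest coordinate of $r_t$ in absolute value. By (13), $|V_t|$ is then multiplied by at least $1+3\eta\lambda_*/(4n)$. Almost surely, such steps have lower density at least $1/n$. Hence $|V_t|$, and with it $\|r_t\|^2$, grows exponentially. ∎
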